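\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\risk}{\mathcal R}
\newcommand{\Cst}{\mathsf C}
\newcommand{\eps}{\varepsilon}

\title{The Price of the Simplifying Assumption in\\ D-vine Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vine copula time series models assume that conditional copulas do not depend on the values of the conditioning variables. We determine how much expected log-likelihood this assumption costs on a series of length $T$. For a stationary Markov chain of finite order with a positive Lipschitz copula density, there are only two cases. Either the chain is itself a simplified D-vine, or its Kullback--Leibler divergence from the best simplified D-vine in time order is of exact order $\log T$. For a nondegenerate chain of order two, the divergence is $(\frac12+o(1))\log T$, the cost of one unknown parameter. The lower bounds allow arbitrary margins, time-varying pair copulas and any number of trees. For an explicit trivariate white noise, the order $\log T$ remains exact when all regular vine structures are allowed. We also prove that stationary D-vines with the correct margin and polynomial pair copulas approximate both the forecasts and the finite-dimensional laws of every stationary process with a continuous margin and finite information between present and past. This includes the usual ARMA and GARCH processes. As consequences, we characterize the processes of finite information that copula-linked D-vines with a static link can approximate, and show that joint likelihood estimation attains the univariate approximation for ergodic data while tree-by-tree estimation can fail to.
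\end{abstract}

\noindent\textit{Keywords}: D-vine, simplifying assumption, Kullback--Leibler divergence, Markov chains, universal approximation, sequential estimation

\section{Introduction}

Vine copulas build a joint distribution from bivariate pieces (Joe, 1996; Bedford and Cooke, 2002; Aas et al., 2009). They have become a standard way to construct non-Gaussian time series; see Smith (2015), Beare and Seo (2015), Brechmann and Czado (2015), Nagler et al.\ (2022) and Bladt and McNeil (2022). These models are tractable because of the \emph{simplifying assumption}: the conditional copula of two observations does not change with the values of the conditioning observations. A Markov chain of order $p$ is then described by $p$ functions of two variables, instead of one function of $p+1$ variables.

Zhao et al.\ (2022) call the stationary univariate model a uDvine, and join several uDvines by a cross-sectional copula to obtain the CuDvine. Their case for both models rests on flexibility, which they illustrate by fitting them to GARCH processes. Loaiza-Maya et al.\ (2018) and Dias et al.\ (2024) also use D-vines to imitate volatility models. These studies leave a basic question open. If the data do not satisfy the simplifying assumption, how well can any such model describe them?

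The existing theory concerns a fixed dimension, and is surveyed by Nagler (2024). Hob{\ae}k Haff et al.\ (2010) and St\"ober et al.\ (2013) study which distributions satisfy the assumption. Bedford et al.\ (2016) obtain approximation results by letting the pair copulas vary with the conditioning values. Spanhel and Kurz (2019) show that fitting one tree at a time need not minimize Kullback--Leibler divergence. Closest to our question, Mroz et al.\ (2021) prove that trivariate simplified copulas are dense in the uniform metric, but nowhere dense in total variation and in Kullback--Leibler divergence. Since a time series contains about $T$ overlapping triples, this suggests a loss of log-likelihood proportional to $T$.

We show that the loss is much smaller, although it cannot be kept bounded. Our first contribution is its exact order. For a Markov chain with a positive Lipschitz copula density, the loss of the best simplified D-vine in time order is either zero or of order $\log T$. For a nondegenerate chain of order two it is asymptotic to $\frac12\log T$, the classical cost of one unknown real parameter (Rissanen, 1984; Clarke and Barron, 1990). Two stationary trees attain this value, and $T-1$ trees of freely chosen pair copulas cannot improve it. The main difficulty is the lower bound, because nothing is assumed about the pair copulas beyond the existence of densities. A second argument gives a logarithmic lower bound over all regular vine structures for a class of trivariate white noises.

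Our second contribution is a universal approximation theorem. It requires finite information between present and past, but neither smoothness nor a Markov property. A single uDvine with the correct margin then gives nearly optimal forecasts of the data and also generates paths with nearly the right law. It follows that, for processes of finite information, a CuDvine with a static link is limited only by its two cross-sectional assumptions. We also show that the joint likelihood estimator of Zhao et al.\ (2022) finds accurate forecasts from ergodic data, whereas the tree-by-tree estimator may miss all of the dependence.

The upper bounds use the lower trees to write the conditioning values into the arguments of the higher trees, in the spirit of the superposition theorem of Kolmogorov (1957). The lower bounds show that every accurate vine must carry such information, and measure what this costs. They use the familiar fact that two conditional laws determine a positive joint law (Arnold and Press, 1989). The pair copulas that we construct are highly irregular, so our results do not say that the usual parametric families are adequate.

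Section 2 states the approximation results, Section 3 treats estimation, and Section 4 concludes. All proofs are in the supplementary material that follows.

\section{Approximation by D-vine based Time Series Models}

\subsection{Background}

Let $\{Y_t\}_{t\in\mathbb Z}$ be strictly stationary with continuous marginal distribution function $F$. We work with $U_t=F(Y_t)$, write $P$ for its law, and write $P_T$ for the law of $U_{1:T}=(U_1,\dots,U_T)$. Kullback--Leibler divergence, total variation distance and mutual information are denoted by $\KL$, $\TV$ and $I(\cdot\,;\cdot)$, where $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

A \emph{simplified D-vine} $Q$ on $(0,1)^T$, always taken in time order, is specified by marginal distribution functions $G_t$ with densities $g_t$ and by bivariate copula densities $c_{s,t}$, $s<t$. Starting from $L_{t,t}=R_{t,t}=G_t(u_t)$, define the \emph{residuals}
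\begin{equation}\label{rec}
R_{s,t}=\int_0^{R_{s+1,t}}c_{s,t}(L_{s,t-1},z)\,dz,\qquad
L_{s,t}=\int_0^{L_{s,t-1}}c_{s,t}(z,R_{s+1,t})\,dz .
\end{equation}
The density of $Q$ is
\begin{equation}\label{dens}
q(u_{1:T})=\prod_t g_t(u_t)\prod_{s<t}c_{s,t}(L_{s,t-1},R_{s+1,t}).
\end{equation}
Here $R_{s,t}$ is the conditional distribution function under $Q$ of $u_t$ given $u_{s:t-1}$, and $L_{s,t}$ is that of $u_s$ given $u_{s+1:t}$. The marginal density of a block of consecutive variables is the part of \eqref{dens} indexed by that block (Aas et al., 2009).

The model is a \emph{uDvine$(p)$} if $G_t=G$ and $c_{s,t}=c_{t-s}$, with $c_k\equiv1$ for $k>p$. It is then a stationary Markov chain of order $p$. It has the \emph{correct margin} if $G$ is uniform.

\subsection{The univariate D-vine model}

\subsubsection{The price of the simplifying assumption}

Define
\[
D_T=\inf\{\KL(P_T\|Q):\ Q\text{ is a simplified D-vine}\},
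\]
and let $D_T^{(p)}\ge D_T$ be the same infimum over uDvine$(p)$ models. In both cases the margins are free and the model may depend on $T$.

We call $\{U_t\}$ a \emph{regular chain of order $p$} if it is Markov of order $p\ge2$ and $U_{0:p}$ has a density that is positive and Lipschitz on $[0,1]^{p+1}$. For $x\in[0,1]^k$, let $C_x$ be the conditional copula of $(U_0,U_{k+1})$ given $U_{1:k}=x$. Its density $c_x(v,v')$ is bounded away from zero and is Lipschitz in $(x,v,v')$, because the conditional densities and quantile functions that define it are Lipschitz. The chain is a uDvine$(p)$ exactly when $C_x$ does not depend on $x$, for each $k=1,\dots,p-1$.

A regular chain is \emph{nondegenerate} if
\begin{equation}\label{nondeg}
\liminf_{x'\to x}\frac{\|C_{x'}-C_x\|_\infty}{|x'-x|}>0\qquad\text{for almost every }x\in[0,1]^{p-1}.
\end{equation}

\begin{theorem}\label{price}
Let $\{U_t\}$ be a regular chain of order $p$. As $T\to\infty$:
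\begin{enumerate}
\item[(a)] $D_T\le D_T^{(p)}\le \frac{p(p-1)}4\log T+O(1)$.
\item[(b)] If the chain is not a uDvine$(p)$, then $\liminf D_T/\log T>0$.
\item[(c)] If the chain is nondegenerate, then $\liminf D_T/\log T\ge\frac{p-1}2$.
\end{enumerate}
In particular, for a nondegenerate regular chain of order two,
\[
\lim_{T\to\infty}\frac{D_T}{\log T}=\lim_{T\to\infty}\frac{D_T^{(2)}}{\log T}=\frac12 .
\]
\end{theorem}

If $p=2$ and the density is real analytic on the closed cube, then $x\mapsto C_x(v,v')$ is analytic. Such a chain is therefore either a uDvine$(2)$ or nondegenerate. The leading term $\frac12\log T$ does not depend on how strongly the assumption is violated.

\medskip\noindent\textbf{Example 1}: Put $\phi_j(u)=\cos(j\pi u)$ and consider the density
\[
1+\theta\sum_{j=1}^{p-1}\phi_j(u_0)\phi_1(u_j)\phi_j(u_p),\qquad 0<|\theta|<1/(p-1).
\]
Its first $p$ coordinates are independent uniforms, and so are its last $p$. It thus defines a regular chain, and the same formula gives $c_x(u_0,u_p)$ for $x=u_{1:p-1}$. The functions $\phi_j(u_0)\phi_j(u_p)$ are linearly independent, so \eqref{nondeg} holds.

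\subsubsection{Universality of uDvine}

We now drop the Markov and smoothness conditions. The process has \emph{finite information} if
\[
I_\infty=I(U_0;U_{-1},U_{-2},\dots)<\infty .
\]
In this case $U_0$ has a conditional density $f(\cdot\,|\,\mathcal F_{-1})$ given the past, and $I_\infty=E\log f(U_0|\mathcal F_{-1})$. The \emph{forecast risk} of a uDvine$(p)$ with transition density $q$ is
\[
\risk(Q)=E\log\frac{f(U_0|\mathcal F_{-1})}{q(U_0|U_{-p:-1})}\ \ge 0 .
\]
It is the loss in expected log score relative to the ideal forecast.

\begin{theorem}\label{univ}
Suppose that $\{U_t\}$ has finite information. For every $\eps>0$ and $n\ge1$ there is a uDvine $Q$ of finite order, with the correct margin and with polynomial pair-copula densities that are positive on $[0,1]^2$, such that:
\begin{enumerate}
\item[(a)] $\risk(Q)<\eps$;
\item[(b)] $U_{1:n}$ and a path $U'_{1:n}$ of $Q$ can be coupled so that $\max_{t\le n}|U_t-U_t'|\le\eps$ with probability at least $1-\eps$.
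\end{enumerate}
If $\{U_t\}$ is Markov of order $p\ge2$, then $Q$ can be taken of order $p$.
\end{theorem}

The theorem covers causal ARMA processes and GARCH processes with finite variance and innovations of finite differential entropy. Indeed, the entropy of $Y_0$ is then bounded above, and its conditional entropy given the past is bounded below.

The lower bound in Theorem \ref{price} shows that, at a fixed order, accuracy requires extreme pair copulas.

\begin{corollary}\label{size}
Consider a regular chain of order $p$ that is not a uDvine$(p)$, and fix $p'\ge p$. Let $\risk_\Lambda$ be the infimum of the risk over uDvine$(p')$ models with the correct margin and pair-copula densities in $[\Lambda^{-1},\Lambda]$. There are $a,b>0$ such that $\Lambda^{-b}\le\risk_\Lambda\le\Lambda^{-a}$ for all large $\Lambda$.
\end{corollary}

\noindent\textbf{Remark 1}: Theorem \ref{univ} is consistent with Mroz et al.\ (2021). The laws in (b) are close weakly, but need not be close in total variation. Paths of the data and paths of the model differ on a fine scale, and the pair copulas treat the two differently. The likelihood pays for this difference only during the first $p$ observations.

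\subsection{Multivariate models}

\subsubsection{Copula-linked univariate D-vines}

Let $\mathbf U_t=(U_{t1},\dots,U_{td})$ be stationary with uniform margins. Write $\mathcal F_t$ for its history and $\mathcal F_t^i$ for that of the $i$th component. Finite information now means that $\mathbf U_0$ has a conditional density with $E\log f(\mathbf U_0|\mathcal F_{-1})<\infty$. A CuDvine with a static link has conditional density
\[
c\bigl(Q_1(u_1|\mathcal F^1_{-1}),\dots,Q_d(u_d|\mathcal F^d_{-1})\bigr)\prod_{i=1}^d q_i(u_i|\mathcal F_{-1}^i).
\]
Here $c$ is a copula density, and $Q_i$ and $q_i$ are the conditional distribution function and density of a uDvine. Its risk is defined as before.

\begin{theorem}\label{cud}
Suppose that $\{\mathbf U_t\}$ has finite information. The infimum of the risk over CuDvines with a static link is zero if and only if both of the following hold:
\begin{enumerate}
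\item[(i)] for each $i$, the law of $U_{0i}$ given $\mathcal F_{-1}$ depends only on $\mathcal F^i_{-1}$;
\item[(ii)] the conditional copula of $\mathbf U_0$ given $\mathcal F_{-1}$ is nonrandom.
\end{enumerate}
\end{theorem}

Condition (i) is assumption A1 of Zhao et al.\ (2022). The constant conditional correlation GARCH process in their Section 4.4 satisfies all the conditions, so its forecasts can be approximated to any accuracy.

\subsubsection{General regular vines}

Other multivariate models put one regular vine on all $dT$ observations. One may ask whether a good choice of vine structure keeps the loss bounded. The answer is negative even without serial dependence.

Let $f$ be a positive $C^1$ copula density on $[0,1]^3$. Given a labelling $(x,y,z)$ of its coordinates, let $F_{x,y}$ be the conditional distribution function of $z$. We say that $f$ has \emph{full rank} if, for each of the six labellings, there are $v_1,v_2,v_3\in(0,1)$ such that
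\begin{equation}\label{roc}
\Upsilon(x,y,y')=\bigl(F_{x,y}(F_{x,y'}^{-1}(v_i))\bigr)_{i=1,2,3}
\end{equation}
has a nonsingular derivative at some point.

\begin{theorem}\label{rvine}
Let $\mathbf U_1,\dots,\mathbf U_T$ be independent with a common density $f$ of full rank. Let $D_T^*$ be the infimum of the divergence $\KL(f^{\otimes T}\|Q)$ over all simplified regular vines $Q$ on the $3T$ variables, with arbitrary structure and arbitrary absolutely continuous margins and pair copulas. There is $a>0$ such that, for all large $T$,
\[
a\log T\le D_T^*\le\tfrac12\log T+O(1).
\]
The density $1+\theta\sum_{j=1}^3\phi_j(x)\phi_j(y)\phi_j(z)$ has full rank for all sufficiently small $\theta\ne0$.
\end{theorem}

\section{Estimation}

We return to a univariate series with unknown margin, and replace $U_t$ by $\hat U_t=\mathrm{rank}(Y_t)/(T+1)$. Let $\mathcal C_m$ be the set of polynomial copula densities that have degree at most $m$ in each argument and are bounded below by $1/m$. We fit a uDvine$(m)$ with uniform margin and pair copulas in $\mathcal C_m$.

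The \emph{joint estimator} $\hat Q_{m,T}$ maximizes $\sum_{t=m+1}^T\log q(\hat U_t|\hat U_{t-m:t-1})$. This is the first-stage estimator of Zhao et al.\ (2022), applied to $\mathcal C_m$. The \emph{tree-by-tree estimator} $\tilde Q_{m,T}$ chooses $c_1,\dots,c_m$ in turn. Each $c_k$ maximizes the log-likelihood terms of tree $k$, with the earlier trees held fixed.

\begin{theorem}\label{est}
\begin{enumerate}
\item[(a)] If $\{U_t\}$ is ergodic and has finite information, then almost surely
\[
\lim_{m\to\infty}\lim_{T\to\infty}\risk(\hat Q_{m,T})=0 .
\]
\item[(b)] Let $U_t=U_{t-1}+U_{t-2}+\xi_t \pmod 1$ be stationary, where the innovations $\xi_t$ are independent with a positive smooth density $g$ on the circle. This is a regular chain of order two. For every $m$, almost surely,
\[
\lim_{T\to\infty}\risk(\tilde Q_{m,T})=I_\infty=\int_0^1 g\log g .
\]
\end{enumerate}
\end{theorem}

The limit in (b) is the risk of the independence model, and it can be arbitrarily large. Under misspecification, therefore, the choice between the two estimators can decide whether any dependence is found. This does not affect the consistency of sequential estimation in a correctly specified model (Hob{\ae}k Haff, 2013; Nagler et al., 2022).

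\section{Conclusion}

For a regular Markov chain that violates the simplifying assumption, the best simplified D-vine loses an amount of log-likelihood of exact order $\log T$. The constant is $1/2$ in the nondegenerate second-order case. Per observation, the loss can be made arbitrarily small for every stationary process of finite information.

Three questions remain open. For $p\ge3$ our constants $(p-1)/2$ and $p(p-1)/4$ do not agree. The lower bounds assume a bounded target density, which excludes tail dependence. Finally, we do not know what can be approximated when the pair copulas come from a fixed list of parametric families and only the order grows.

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Throughout, $\Cst$ denotes a constant that depends only on the process under consideration and may change from line to line.

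\section{Proof of Theorem \ref{price}(a)}\label{Supper}

For a nonnegative function $g(u,v)$ on the unit square, we call $\int g\,dv$ a row sum and $\int g\,du$ a column sum. Suppose that these equal $1-e(u)$ and $1-e'(v)$, with \emph{deficits} $e,e'\ge0$. Then $\int e=\int e'$. If this number is positive, the \emph{completion}
\[
g(u,v)+e(u)e'(v)\Big/\!\int e
\]
is a copula density. It does not change rows or columns that have zero deficit.

Given finitely many disjoint intervals, called \emph{letters}, we identify a word with the product of its letters. Let $\pi(w)$ be the probability that consecutive observations fall in the word $w$. Put $\pi(\varnothing)=1$ and $\pi(b|x)=\pi(xb)/\pi(x)$. For letters $a,b$ and a possibly empty word $x$, define
\begin{equation}\label{ratio}
r(axb)=\frac{\pi(axb)\pi(x)}{\pi(ax)\pi(xb)}=\frac{\pi(b|ax)}{\pi(b|x)} .
\end{equation}

Divide $(0,1)$ into $N=\lceil\sqrt T\rceil$ equal letters. Put $\delta_k=N^{-k}/3$ for $0\le k<p$, and $\delta_p=1$. For each $k<p$, partition $(1/3,2/3)$ into intervals $S(x)$ of length $\delta_k$, indexed by the words $x$ of length $k$. Subdivide $S(x)$ in two ways, each in the order of the letters:
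\[
\text{into }A(ax)\text{ of length }\delta_k\frac{\pi(ax)}{\pi(x)},\qquad
\text{and into }B(xb)\text{ of length }\delta_k\frac{\pi(xb)}{\pi(x)} .
\]
For the moment take $G(u)=(1+u)/3$, the uniform law on $(-1,2)$. It maps each letter $a$ onto $A(a)=B(a)$.

For $1\le k\le p$ and words $x$ of length $k-1$, set
\[
c_k=\frac{\delta_k}{\delta_{k-1}}\,r(axb)\quad\text{on }A(ax)\times B(xb),
\]
and set $c_k=0$ elsewhere in $(1/3,2/3)^2$. Every middle row and column now has sum $\delta_k$. If $k<p$, give each row in $A(ax)$ the further mass $\inf S(ax)$, spread uniformly over $(0,1/3)$, and the mass $1-\sup S(ax)$, spread uniformly over $(2/3,1)$. Treat the columns in $B(xb)$ in the same way, using $S(xb)$. For every $k\le p$, the middle rows and columns then have sum one and the outer ones have sum at most $2/3$. Take the completion.

Let $k<p$. By \eqref{ratio}, a row in $A(ax)$ gives $B(xb)$ the mass $|B(axb)|$, and a column in $B(xb)$ gives $A(ax)$ the mass $|A(axb)|$. Hence the recursion \eqref{rec} maps $A(ax)\times B(xb)$ affinely onto $A(axb)\times B(axb)$. By induction, if $u_{s:t}$ lies in a word $w$ of length at most $p$, then $L_{s,t}\in A(w)$ and $R_{s,t}\in B(w)$. The factors \eqref{ratio} therefore telescope. On a word $xb$, with $x$ of length $k\le p$,
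\[
q(u_{k+1}|u_{1:k})=\delta_k\,N\pi(b|x).
\]
The function $N\pi(b|x)$ is a probability density in $u_{k+1}$. By regularity, its ratio to the true conditional density is $1+O(1/N)$, so the divergence between them is $O(N^{-2})$. Since $\delta_p=1$, the chain rule gives
\[
\KL(P_T\|Q)=\sum_{k=0}^{p-1}\log\frac1{\delta_k}+O(T/N^2)=\frac{p(p-1)}4\log T+O(1).
\]

It remains to move the margin into $(0,1)$. Keep $T$ and $N$ fixed. Replace $G$ by the distribution function on $(0,1)$ that equals $G$ on $[\tau,1-\tau]$ and is linear on the two remaining intervals. Replace each $c_k$ by $(1-\tau)c_k+\tau$. Outside an event of probability $O(\tau)$, all observations are farther than a large multiple of $\tau$ from the endpoints of the letters. The residuals used above then move by $O(\tau)$ and stay in their intervals, so the log density changes by $O(\tau)$. On the exceptional event the density is at least $(\tau^p/3)^T$. The divergence thus changes by $O(\tau\log(1/\tau))$, and we let $\tau\to0$. \qed

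\section{Proof of Theorem \ref{price}(b) and (c)}

Let $Q$ be any simplified D-vine and put $K=\KL(P_T\|Q)$. We may assume $K\le p^2\log T$; in particular, $P_T\ll Q$. All estimates below are uniform over such $Q$. For (b), fix $k\le p-1$ such that $C_x$ is not constant on $[0,1]^k$. For (c), take $k=p-1$. Put $m=p-k$.

We will find a block $X$ of $k$ observations such that the residuals to its left nearly determine $C_X$. These residuals are independent of $X$ under $Q$, so under $P$ they carry at most $K$ units of information about $X$. We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the following consequence of data processing. If an event has probability $a$ under the law of $(X,Z)$, and probability at most $b$ under the product of its margins, then
\begin{equation}\label{fano}
I(X;Z)\ge a\log(1/b)-\log2 .
\end{equation}

\subsection*{Step 1: The residuals of a block}

For $X=U_{s:t}$, where $t-s+1=k$, define
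\[
\alpha=(L_{s-1,t},L_{s-2,t},\dots,L_{1,t}),\qquad \beta=(R_{s,t+1},R_{s,t+2},\dots,R_{s,T}).
\]
Write $\alpha^i$ and $\beta^j$ for their first $i$ and $j$ entries. Given $X$, these are the Rosenblatt transforms under $Q$ of the $i$ nearest observations on the left and the $j$ nearest on the right. They are invertible almost surely under $Q$, and hence under $P$.

\begin{lemma}\label{indep}
Under $Q$, the pair $(\alpha,\beta)$ is independent of $X$.
\end{lemma}

\begin{proof}
By \eqref{dens}, the conditional density of the other observations given $X=x$ is
\[
q(u_{1:s-1}|x)\,q(u_{t+1:T}|x)\prod_{i<s,\ j>t}c_{i,j}(L_{i,j-1},R_{i+1,j}).
\]
Under the first two factors, $(\alpha,\beta)$ is uniform on a cube. The recursion \eqref{rec}, run over $i<s$ and $j>t$, has boundary values $L_{i,t}$ and $R_{s,j}$. These are the entries of $\alpha$ and $\beta$. The last factor is thus a function of $(\alpha,\beta)$ that does not involve $x$, and it is their conditional density.
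\end{proof}

Let $\nu$ be the law of $(\alpha,\beta)$ under $Q$, and let $\mu_x$ be its law under $P$ given $X=x$. From now on, expectations and mutual information refer to $P$. Mutual information is the least divergence from a product measure, so
\begin{equation}\label{budget}
I(X;\alpha)\le K .
\end{equation}

Let $\bar\mu_x$ be the law of $(\alpha^m,\beta^m)$ under $\mu_x$, with margins $\mu_x^L$ and $\mu_x^R$. Let $\Phi_x(b)$ be the conditional law of $\alpha^m$ given $\beta^m=b$, and $\Psi_x(a)$ that of $\beta^m$ given $\alpha^m=a$. Since $m+k=p$, the Markov property gives
\begin{equation}\label{markov}
\mu_x(\alpha^m\in\cdot\,|\beta^j)=\Phi_x(\beta^m),\qquad \mu_x(\beta^m\in\cdot\,|\alpha^i)=\Psi_x(\alpha^m)\qquad(i,j\ge m).
\end{equation}
The density of $2m+k$ consecutive observations is bounded above and away from zero. We can therefore choose versions such that, for all $a$ and $b$,
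\begin{equation}\label{minor}
\Phi_x(b)\ge\kappa\mu_x^L,\qquad\Psi_x(a)\ge\kappa\mu_x^R .
\end{equation}
The constant $\kappa\in(0,1)$ depends only on $P$, because these inequalities are preserved when the two sides of $X$ are transformed separately.

\subsection*{Step 2: Choice of the block}

Let $K[a,b]$ be the divergence between the laws of $U_{a:b}$ under $P$ and $Q$, with value zero for an empty interval. It increases with the interval and is at most $K$. Fix $\gamma\in(0,1/4)$ and put
\[
n_1=\lceil T^\gamma\rceil,\qquad n_2=\lfloor T/(3pn_1^2)\rfloor,\qquad \eps=T^{2\gamma-1/2}.
\]
Split the first $3pn_1^2n_2$ times into $n_1$ equal intervals. Across one of them, $K[1,\cdot\,]$ changes by at most $K/n_1$. Call its right endpoint $t_0$, and split it into $n_1$ equal intervals. Across one of these, $K[\,\cdot,t_0]$ changes by at most $K/n_1$. Call its left endpoint $s_0$, and split it into $n_2$ intervals of length $3p$. Across one of these, the changes of $K[\,\cdot,t_0]$ and $K[s_0,\cdot\,]$ add up to at most $2K/n_2$. Let $s$ be the $(p+1)$th point of this last interval, and let $t=s+k-1$. By monotonicity,
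\begin{gather}
\bigl(K[1,t_0]-K[1,t]\bigr)+\bigl(K[s_0,t_0]-K[s,t_0]\bigr)\le 2K/n_1,\label{coarse}\\
\bigl(K[s-m,t_0]-K[s,t_0]\bigr)+\bigl(K[s_0,t+m]-K[s_0,t]\bigr)\le 2K/n_2.\label{fine}
\end{gather}
Put $i=s-s_0$ and $j=t_0-t$. Both are at least $m$.

\subsection*{Step 3: The left residuals nearly determine both conditional laws}

Given $(x,\alpha)$, draw $\tilde\beta$ from $\mu_x(\beta^j\in\cdot\,|\alpha)$. Then draw $\tilde\alpha$ from $\mu_x(\alpha^i\in\cdot\,|\beta^j=\tilde\beta)$. Denote the law of $(\tilde\beta,\tilde\alpha)$ by $\Gamma_{x,\alpha}$. Let $\Gamma_\alpha$ be the law obtained by using $\nu$ in place of $\mu_x$ in both draws.

When the draws from $\mu_X$ start at the random pair $(X,\alpha)$, the pair $(X,\tilde\beta)$ has the law of $(X,\beta^j)$, and $(X,\tilde\alpha)$ has the law of $(X,\alpha^i)$. By Lemma \ref{indep} and the chain rule, $E\,\KL(\Gamma_{X,\alpha}\|\Gamma_\alpha)$ is therefore the left side of \eqref{coarse}. Hence
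\begin{equation}\label{coarse2}
E\,\TV(\Gamma_{X,\alpha},\Gamma_\alpha)\le\sqrt{K/n_1}.
\end{equation}
Next define
\[
e_x(\tilde\beta,\tilde\alpha)=\TV\bigl(\Phi_x(\tilde\beta^m),\nu(\alpha^m\in\cdot\,|\beta^j=\tilde\beta)\bigr)
+\TV\bigl(\Psi_x(\tilde\alpha^m),\nu(\beta^m\in\cdot\,|\alpha^i=\tilde\alpha)\bigr).
\]
By \eqref{markov}, the two corresponding expected divergences are the two differences in \eqref{fine}. Thus
\begin{equation}\label{fine2}
E\int e_X\,d\Gamma_{X,\alpha}\le\sqrt{2K/n_2}.
\end{equation}

Fix a finite partition of $[0,1]^k$, and let $J$ be the cell containing $X$. Let $X'$ be a conditionally independent copy of $X$ given $(\alpha,J)$. Then $(X',\alpha)$ has the same law as $(X,\alpha)$. By \eqref{budget},
\begin{equation}\label{budget2}
I(X;X')\le I(X;\alpha,J)\le K+O(1),
\end{equation}
where the last term depends only on the partition. Let $\eta(x,x')$ be the larger of
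\[
\mu_x^R\{b:\TV(\Phi_x(b),\Phi_{x'}(b))>2\eps\}\quad\text{and}\quad
\mu_x^L\{a:\TV(\Psi_x(a),\Psi_{x'}(a))>2\eps\}.
\]
By \eqref{markov} and \eqref{minor}, the laws of $\tilde\beta^m$ and $\tilde\alpha^m$ under $\Gamma_{X,\alpha}$ dominate $\kappa\mu_X^R$ and $\kappa\mu_X^L$. The triangle inequality now gives
\begin{align*}
\kappa\,\eta(X,X')&\le\Gamma_{X,\alpha}\{e_X+e_{X'}>2\eps\}\\
&\le\Gamma_{X,\alpha}\{e_X>\eps\}+\Gamma_{X',\alpha}\{e_{X'}>\eps\}+\TV(\Gamma_{X,\alpha},\Gamma_{X',\alpha}).
\end{align*}
Take expectations, and use \eqref{coarse2}, \eqref{fine2} and Markov's inequality. For large $T$,
\begin{equation}\label{eta}
E\eta(X,X')\le\frac2\kappa\Bigl(\eps^{-1}\sqrt{2K/n_2}+\sqrt{K/n_1}\Bigr)\le T^{-\gamma/3}.
\end{equation}

\subsection*{Step 4: The conditional laws determine the copula}

Fix $x,x'$ and write $\eta=\eta(x,x')$. Let $\omega\le1$ be the supremum of all the distances $\TV(\Phi_x(b),\Phi_{x'}(b))$ and $\TV(\Psi_x(a),\Psi_{x'}(a))$. Their averages under $\mu_x^R$ and $\mu_x^L$ are at most
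\[
\zeta=2\eps+\eta\omega .
\]
Put $d_L=\TV(\mu_x^L,\mu_{x'}^L)$ and $d_R=\TV(\mu_x^R,\mu_{x'}^R)$. We have $\mu_x^L=\mu_x^R\Phi_x$, and by \eqref{minor} the kernel $\Phi_{x'}$ contracts total variation by the factor $1-\kappa$. Hence $d_L\le\zeta+(1-\kappa)d_R$, and likewise $d_R\le\zeta+(1-\kappa)d_L$. It follows that
\begin{equation}\label{margins}
d_L,d_R\le\zeta/\kappa,\qquad \TV(\bar\mu_x,\bar\mu_{x'})\le2\zeta/\kappa .
\end{equation}
Given $X=x$, the variables $\alpha^1$ and $\beta^1$ are nondecreasing and almost surely invertible functions of $U_{s-1}$ and $U_{t+1}$. They therefore have continuous margins and copula $C_x$. Copulas are $1$-Lipschitz in each argument, so the copulas of two bivariate laws with continuous margins differ by at most three times their total variation distance. We conclude that
\begin{equation}\label{copula}
\|C_x-C_{x'}\|_\infty\le6\zeta/\kappa .
\end{equation}

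\subsection*{Step 5: Proof of (b)}

Take $\gamma=1/8$ and the trivial partition. Choose $(v,v')$ such that $\varphi(x)=C_x(v,v')$ is not constant. By \eqref{eta}, \eqref{copula} and $\omega\le1$,
\[
E|\varphi(X)-\varphi(X')|=O(T^{-1/24}).
\]
Since $\varphi$ is Lipschitz and not constant, its gradient is nonzero on a set of positive measure. By the coarea formula, the law of $\varphi(X)$ restricted to that set is absolutely continuous. There is consequently a set $S$ with $P(X\in S)>0$ such that the measure $P(X\in S,\varphi(X)\in\cdot\,)$ has a bounded density. The event
\[
\{X\in S,\ |\varphi(X)-\varphi(X')|\le T^{-1/30}\}
\]
has probability $P(X\in S)-o(1)$. Under the product of the margins it has probability $O(T^{-1/30})$. By \eqref{fano} and \eqref{budget2}, $K\ge(P(X\in S)/30-o(1))\log T$.

\subsection*{Step 6: Proof of (c)}

Now $m=1$, and we can improve the bound $\omega\le1$. Let $F_x^L$ and $F_x^R$ be the distribution functions of $\mu_x^L$ and $\mu_x^R$. We use the version
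\[
\Phi_x(b)(da)=c_x\bigl(F_x^L(a),F_x^R(b)\bigr)\,\mu_x^L(da)
\]
and the analogous version of $\Psi_x$. These satisfy \eqref{minor}. Since $c_x(v,v')$ is bounded and Lipschitz in all its arguments,
\[
\omega\le\Cst(d_L+d_R+|x-x'|).
\]
Together with \eqref{margins}, this yields $\zeta\le2\eps+\Cst\eta(\zeta+|x-x'|)$. When $\eta$ is below a fixed positive constant, the term in $\zeta$ can be absorbed on the left, and \eqref{copula} becomes
\begin{equation}\label{sharp}
\|C_x-C_{x'}\|_\infty\le\Cst\bigl(\eps+\eta|x-x'|\bigr).
\end{equation}

For $h>0$, let $S_h$ be the set of $x$ such that $\|C_x-C_{x'}\|_\infty\ge h|x-x'|$ whenever $|x-x'|\le h$. By \eqref{nondeg}, $P(X\in S_h)\to1$ as $h\to0$. Fix $h$ and use a partition with cells of diameter at most $h$, so that $|X-X'|\le h$. By \eqref{eta}, $\eta(X,X')\to0$ in probability. Hence \eqref{sharp} shows that
\[
|X-X'|\le2\Cst\eps/h
\]
with probability at least $P(X\in S_h)-o(1)$. Since $X$ has a bounded density in dimension $p-1$, this event has probability $O(\eps^{p-1})$ under the product of the margins. By \eqref{fano} and \eqref{budget2},
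\[
\liminf_{T\to\infty}\frac{D_T}{\log T}\ge P(X\in S_h)\,(p-1)\Bigl(\frac12-2\gamma\Bigr).
\]
Let $h$ and $\gamma$ tend to zero. \qed

\section{Proofs of Theorem \ref{univ} and Corollary \ref{size}}\label{Suniv}

The construction in Section \ref{Supper} has the wrong margin and generates the wrong paths. We correct both by changing the first tree. The next lemma keeps the residual intervals of different words apart. A step function means a function that is constant on the cells of a finite rectangular grid.

\begin{lemma}\label{sep}
Let $0<\tau\le1/4$ and $J=(\tau,1-\tau)$. Let $\mathcal A$ and $\mathcal B$ each be a finite family of disjoint open subintervals of $J$, and let $\mathcal G\subset\mathcal A\times\mathcal B$ have at most $n_0$ elements. Let $g$ be a positive step function on $J^2$ such that:
\begin{enumerate}
\item[(i)] its row and column sums lie in $[1-\tau,1-\tau/2]$;
\item[(ii)] its rows agree within each $A\in\mathcal A$, and its columns agree within each $B\in\mathcal B$;
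\item[(iii)] $g\max(|A|,|B|)\le\tau/(16n_0^2)$ on $A\times B$, for each $(A,B)\in\mathcal G$.
\end{enumerate}
Then $g$ extends to a step copula density $c$ that satisfies (ii), takes values in $[1/32,4/\tau]$ outside $J^2$, and has the following property. The images of $B$ under $v\mapsto\int_0^vc(u,z)\,dz$ with $u\in A$, indexed by $(A,B)\in\mathcal G$, are disjoint subintervals of $(\tau/8,1-\tau/8)$. So are the images of $A$ under $u\mapsto\int_0^uc(z,v)\,dz$ with $v\in B$.
\end{lemma}

\begin{proof}
In each row $u\in J$, spread a mass $\theta(u)\in[\tau/8,3\tau/8]$ uniformly over $(0,\tau)$. Spread the rest of the deficit, which lies in $[\tau/8,7\tau/8]$, uniformly over $(1-\tau,1)$. All the images then lie in $(\tau/8,1-\tau/8)$.

Take $\theta=\tau/4$ outside the members of $\mathcal A$, and choose a constant value of $\theta$ on each $A\in\mathcal A$ in turn. The images belonging to one $A$ are disjoint, and changing $\theta$ translates them. By (iii), each pair of a new image and an earlier image excludes a set of values of length at most $\tau/(8n_0^2)$. The excluded values have total length at most $\tau/8$, so an admissible value remains.

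Do the same for the columns. The rows and columns outside $J$ now have deficits in $[1/8,1]$, with integral in $[\tau/4,2\tau]$. The completion fills the four corners with values in $[1/32,4/\tau]$.
\end{proof}

\begin{proposition}\label{embed}
Consider a regular chain of order $p$ with transition density $f$. For every large integer $M$ there is a uDvine$(p)$ $Q_M$, with the correct margin and step pair-copula densities in $[M^{-\Cst},M^{\Cst}]$, such that:
\begin{enumerate}
\item[(a)] its transition density is at least $(1-\Cst/M)f$ outside a subset of $[0,1]^{p+1}$ of volume at most $\Cst/M$;
\item[(b)] for every $n$, the two processes can be coupled so that $\max_{t\le n}|U_t-U'_t|\le2/M$ with probability at least $1-\Cst n/M$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The letters.} Divide $(0,1)$ into $M$ equal cells. For a string $z$ of cells, let $\varpi(z)$ be the probability that consecutive observations fall in these cells. Split cell $j$ into intervals of lengths $\varpi(z)$, indexed by the strings $z=z_1\cdots z_p$ with $z_p=j$. Apply the increasing affine map from $(0,1)$ onto $(1/M,1-1/M)$. The resulting intervals $a_z$ are our letters. We define $\pi$ and $r$ for these letters as in Section \ref{Supper}. By regularity, $r$ is bounded above and away from zero, uniformly in $M$.

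Set
\[
c^0=\frac{\varpi(zj)}{\varpi(z)\,|a_{z'}|}\quad\text{on }a_z\times a_{z'}\text{ when }z'=z_2\cdots z_pj,
\]
and $c^0=0$ elsewhere. On $(1/M,1-1/M)$ its row sums are one, and by stationarity so are its column sums. It defines a first-order chain whose current letter records the last $p$ cells. Its support has area at most $\sum_{z_p=z'_{p-1}}\varpi(z)\varpi(z')=1/M$.

Call a word \emph{good} if $c^0$ vanishes on each pair of its consecutive letters. The good words of length $p+1$ cover all but a volume $\Cst/M$ of the cube.

\emph{The trees below $p$.} Put
\[
n_0=M^{p(p+1)},\qquad\tau_k=8^{1-k}/M,\qquad\delta=\tau_p/(16n_0^2).
\]
We construct intervals $A(w),B(w)\subset(\tau_k,1-\tau_k)$ for the good words $w$ of each length $k\le p$. For a fixed length, the $A(w)$ will be disjoint, and so will the $B(w)$. On the word $w$ we will have $L_{1,k}\in A(w)$ and $R_{1,k}\in B(w)$. For letters take $A(a)=B(a)=a$. For longer words the lengths will be
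\begin{equation}\label{lengths}
|A(ax)|=\delta\,\pi(ax)/\pi(x),\qquad|B(xb)|=\delta\,\pi(xb)/\pi(x).
\end{equation}

Suppose that the intervals for length $k<p$ are available. Apply Lemma \ref{sep} with $\tau=\tau_k$, where $\mathcal G$ consists of the pairs $(A(ax),B(xb))$ for good words $axb$ of length $k+1$. Choose $g$ as follows.
\begin{itemize}
\item For $k=1$, let $g=\delta r(ab)$ on the good pairs, and $g=(1-3\tau/4)c^0$ on the other pairs of letters.
\item For $k\ge2$, let $g=r(axb)$ on the rectangles in $\mathcal G$, and $g=(1-3\tau/4)/(1-2\tau)$ on the rest of $J^2$.
\end{itemize}
In both cases the row and column sums are within $2\delta$ of $1-3\tau/4$. On a rectangle in $\mathcal G$, formula \eqref{ratio} gives
\[
g\,|B(xb)|=\delta\,\pi(axb)/\pi(ax),\qquad g\,|A(ax)|=\delta\,\pi(axb)/\pi(xb).
\]
Both quantities are at most $\delta$, so the lemma applies. Let $c_k$ be the resulting copula density, and let $A(axb)$ and $B(axb)$ be the images of $A(ax)$ and $B(xb)$. They have all the required properties, including \eqref{lengths}.

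\emph{The last tree.} Put $g=(1-1/M)r(axb)/\delta$ on $A(ax)\times B(xb)$ for good words $axb$ of length $p+1$, and $g=0$ elsewhere. By \eqref{lengths}, all deficits are at least $1/M$. Let $c_p$ be the completion, so that $c_p\ge M^{-2}$. All the pair-copula densities now lie in $[M^{-\Cst},M^{\Cst}]$.

On a good word $xb$ of length $p+1$, the factors $r$ telescope and the factors $\delta$ and $1/\delta$ cancel. The transition density is therefore at least $(1-1/M)\pi(b|x)/|b|$. Letters have length at most $1/M$, so regularity gives (a).

\emph{The coupling.} For $k\ge2$ we have $c_k\ge1$ outside a set of area $\Cst/M$, and hence $\|c_k-1\|_1\le\Cst/M$. Consider the vines truncated after trees $k-1$ and $k$. They have the same law on $k$ consecutive variables, and the mean total variation distance between their transitions is $\|c_k-1\|_1/2$. Coupling one step at a time shows that, over $n$ steps, $Q_M$ is within total variation $\Cst n/M$ of the first-order chain with copula $c_1$. Since $c_1\ge(1-1/M)c^0$, that chain is within $\Cst n/M$ of the stationary chain defined by $c^0$.

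In the last chain, the cells $z_p$ form a stationary chain of order $p$ with transition probabilities $\varpi(zj)/\varpi(z)$. The cells visited by $U_t$ have the same law for the first $p$ steps. Afterwards their conditional probabilities differ from these by a factor $1+O(1/M)$. The two cell sequences can thus be made equal with probability at least $1-\Cst n/M$. Each point of $a_z$ is within $2/M$ of each point of cell $z_p$, which proves (b).
\end{proof}

We also need Bernstein smoothing (see Sancetta and Satchell, 2004). This applies to each coordinate of a density the kernel
\[
\ell\sum_{j=0}^{\ell-1}\binom{\ell-1}{j}u^j(1-u)^{\ell-1-j}\,\mathbf 1\{j/\ell\le v<(j+1)/\ell\},
\]
whose row and column sums are one. The result is a polynomial. Smoothing preserves uniform margins and constant bounds, and it commutes with taking marginal densities. As $\ell\to\infty$, it converges in $L^1$. For a step function it also converges locally uniformly off the grid lines.

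\begin{proof}[Proof of Theorem \ref{univ}]
Let $f_k$ be the density of $U_{1:k}$. By the chain rule, $E\log f_k\le(k-1)I_\infty<\infty$. Moreover,
\[
I_p:=E\log f_{p+1}-E\log f_p=I(U_0;U_{-p:-1})\uparrow I_\infty .
\]
Choose $p\ge\max(n,2)$ with $I_p>I_\infty-\eps/4$. In the Markov case, let $p$ be the given order instead, so that $I_p=I_\infty$.

Let $f^*_{p+1}$ be a Bernstein smoothing of $(1-\sigma)f_{p+1}+\sigma$, where $0<\sigma<1$. It has uniform margins, and its two marginal densities on $p$ consecutive coordinates are the same function $f_p^*$. It therefore defines a regular chain $P^*$, with transition density $f^*$. Fatou's lemma, along an almost everywhere convergent subsequence of degrees, gives
\[
\liminf E\log f^*_{p+1}\ge\log(1-\sigma)+E\log f_{p+1}.
\]
Also $E\log f_p^*\le E\log f_p$. For small $\sigma$ and a suitable large degree, we thus have
\[
E\log f^*(U_0|U_{-p:-1})>I_\infty-\eps/2,\qquad \TV(P_n,P_n^*)<\eps/2 .
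\]
The second inequality follows from $L^1$ convergence when $n\le p+1$. In the Markov case it extends to any fixed $n$ by coupling the transitions one step at a time.

Apply Proposition \ref{embed} to $P^*$, and let $S_M$ be the exceptional set in part (a). Write $s_M=P(U_{0:p}\in S_M)$, which tends to zero. By Jensen's inequality,
\[
s_M\log\frac{s_M}{\mathrm{vol}(S_M)}\le\int_{S_M}f_{p+1}\log f_{p+1}\longrightarrow0 .
\]
Hence $s_M\log M\to0$. The transition density of $Q_M$ is at least $M^{-\Cst}$ everywhere, and $\log f^*$ is bounded. It follows that $\limsup_M\risk(Q_M)<\eps/2$. For large $M$, both conclusions of the theorem therefore hold for $Q_M$ with a tolerance smaller than $\eps$.

Finally, fix $M$ and smooth each pair-copula density. Each residual is uniform under $Q_M$, whose finite-dimensional laws are equivalent to Lebesgue measure. So the residuals avoid the finitely many grid points almost everywhere. By induction in \eqref{rec} and bounded convergence, the smoothed residuals and the transition density converge almost everywhere. The densities stay between fixed positive bounds. Hence the risk converges, and the law of $n$ observations converges in total variation. A sufficiently large degree gives the required model.
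\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
Proposition \ref{embed}(a) gives $\risk(Q_M)=O(M^{-1}\log M)$. Taking $M$ to be a small power of $\Lambda$ proves the upper bound. For any model in the stated class, the chain rule gives $\KL(P_T\|Q)\le O(\log\Lambda)+T\risk(Q)$, with a constant depending only on $P$ and $p'$. Take $T=\lfloor\Lambda^b\rfloor$. If $b$ is large enough, Theorem \ref{price}(b) forces $T\risk(Q)\ge1$.
\end{proof}

\section{Proofs of Theorems \ref{cud} and \ref{rvine}}

\begin{proof}[Proof of Theorem \ref{cud}]
Assume (i) and (ii), and let $c$ be the density of the conditional copula. Then $E\log f(\mathbf U_0|\mathcal F_{-1})$ is the sum of $\int c\log c$ and the informations $I_\infty$ of the $d$ components. All these terms are nonnegative, so all are finite. The smoothing argument of Section \ref{Suniv} gives a positive polynomial copula density $c^*$ with $\KL(c\|c^*)<\eps$.

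By Theorem \ref{univ}, choose component uDvines whose risks tend to zero. By Pinsker's inequality, their conditional distribution functions converge to the true ones, uniformly in the argument and in probability. Since $\log c^*$ is bounded and continuous, the risk of the CuDvine with link $c^*$ tends to $\KL(c\|c^*)<\eps$.

Conversely, suppose that the risks of a sequence of CuDvines tend to zero. Along a subsequence, their conditional laws converge almost surely in total variation to the true conditional law. The $i$th margins are $\mathcal F^i_{-1}$-measurable, and so is their limit. This gives (i). The nonrandom link copulas converge uniformly to the true conditional copula, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rvine}]
\emph{Upper bound.} List the $3T$ variables in time order. They form a Markov chain of order two with periodic, positive, Lipschitz transition densities. Section \ref{Supper} uses stationarity only to make the pair copulas within a tree equal. Letting $\pi(w)$ depend on the position of the word gives a simplified D-vine with divergence at most $\frac12\log T+O(1)$.

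\emph{Lower bound.} Let $Q$ be a simplified regular vine with divergence $K\le\log T$. We use the array representation of a regular vine (Di{\ss}mann et al., 2013). It orders the variables so that the predecessors of any variable $z$ can be listed as $s_1,\dots,s_m$, with $(z,s_i|s_1,\dots,s_{i-1})$ an edge of the vine for every $i$.

In each of the $T$ triples, consider the member that comes last in this order. By the chain rule, one of these members, say $z$, has expected conditional divergence at most $K/T$ given its predecessors. Denote the other two members of its triple by $x=s_i$ and $y=s_j$, with $i<j$. Put
\[
V=(s_1,\dots,s_{j-1}),\qquad W=\bigl(Q(s_l|s_1,\dots,s_{l-1})\bigr)_{l=j}^m ,
\]
where $Q(\cdot|\cdot)$ is a conditional distribution function. Under $Q$, the vectors $V$ and $W$ are independent. Hence $I(V;W)\le K$ under the true law.

Let $H_V$ be the conditional distribution function of $z$ given $V$ under $Q$. Apply the pair copulas of the edges $(z,s_l|s_1,\dots,s_{l-1})$ for $l=j,\dots,m$. This shows that the conditional distribution function of $z$ given all its predecessors is $G_W\circ H_V$, where $G_W$ is a continuous distribution function on $[0,1]$ that depends only on $W$. The true conditional distribution function is $F_{x,y}$. By Pinsker's inequality,
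\begin{equation}\label{onestep}
E\|G_W\circ H_V-F_{x,y}\|_\infty\le\sqrt{K/(2T)}.
\end{equation}

Let $(W',y')$ be a conditionally independent copy of $(W,y)$ given $V$. Using generalized inverses, put
\[
\psi=\bigl(G_W(G_{W'}^{-1}(v_l))\bigr)_{l=1,2,3}.
\]
Conditional independence gives $I(x;\psi)\le I(V;W,W')\le2K$. Choose $z_l$ with $H_V(z_l)=G_{W'}^{-1}(v_l)$. By \eqref{onestep}, applied to both copies, $F_{x,y'}(z_l)$ is close to $v_l$ and $F_{x,y}(z_l)$ is close to $\psi_l$. The functions $F_{x,y}\circ F_{x,y'}^{-1}$ are uniformly Lipschitz, so
\[
E|\psi-\Upsilon(x,y,y')|\le\Cst\sqrt{K/T}.
\]
With $\eps=T^{-1/3}$, we thus have $|\psi-\Upsilon|\le\eps$ with probability tending to one.

Consider the Lipschitz surface $\Sigma_x=\Upsilon(\{x\}\times[0,1]^2)$. Its $2\eps$-neighbourhood has volume $O(\eps)$, uniformly in $x$. For $\rho>0$, define the nonrandom set
\[
Z_\rho=\{\xi\in[0,1]^3:\ P(\mathrm{dist}(\xi,\Sigma_x)\le\rho)\le\sqrt\eps\}.
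\]
By Fubini's theorem and Markov's inequality, the complement of $Z_{2\eps}$ has volume $O(\sqrt\eps)$. The triple $(x,y,y')$ has a positive density determined by $f$ and the labelling. By full rank and the inverse function theorem, the law of $\Upsilon$ has an absolutely continuous part of mass at least some $s>0$, for all six labellings. Thus $P(\Upsilon\in Z_{2\eps})\ge s-o(1)$.

If $\Upsilon\in Z_{2\eps}$ and $|\psi-\Upsilon|\le\eps$, then the event
\[
\{\psi\in Z_\eps,\ \mathrm{dist}(\psi,\Sigma_x)\le\eps\}
\]
occurs. This event therefore has probability at least $s-o(1)$. Under the product of the laws of $x$ and $\psi$, its probability is at most $\sqrt\eps$. By \eqref{fano}, $2K\ge(s/6-o(1))\log T$.

\emph{The example.} The density is symmetric, so one labelling suffices. Take $v_l=l/4$. As $\theta\to0$,
\[
\Upsilon_l=v_l+\theta\sum_{j=1}^3\frac{\sin(j\pi v_l)}{j\pi}\,\phi_j(x)\{\phi_j(y)-\phi_j(y')\}+O(\theta^2)
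\]
in the $C^1$ norm. The matrix $(\sin(jl\pi/4))_{j,l\le3}$ is invertible. Put $\xi=\phi_1(x)$, $\lambda=\phi_1(y)-\phi_1(y')$ and $\sigma=\phi_1(y)+\phi_1(y')$. In these coordinates the three products $\phi_j(x)\{\phi_j(y)-\phi_j(y')\}$ are
\[
\xi\lambda,\qquad 2(2\xi^2-1)\lambda\sigma,\qquad(4\xi^3-3\xi)\lambda(3\sigma^2+\lambda^2-3).
\]
At $(\xi,\lambda,\sigma)=(\frac12,\frac12,0)$ their gradients are $(\frac12,\frac12,0)$, $(0,0,-\frac12)$ and $(0,\frac94,0)$. These are linearly independent, which gives full rank for small $\theta\ne0$.
\end{proof}

\section{Proof of Theorem \ref{est}}

The set $\mathcal C_m$ is closed and bounded in a finite-dimensional space, and hence compact. The residuals and the logarithms of the pair-copula terms are jointly continuous on $[0,1]^{m+1}\times\mathcal C_m^m$. For an ergodic process, the Glivenko--Cantelli theorem gives $\max_{t\le T}|\hat U_t-U_t|\to0$ almost surely. By the ergodic theorem and equicontinuity, the average log-likelihood of each tree then converges almost surely to its expectation, uniformly over $\mathcal C_m^m$.

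(a) It follows that $\risk(\hat Q_{m,T})$ converges to the minimum risk in the class. Every model supplied by Theorem \ref{univ} belongs to the class for all large $m$, after adding independence copulas. These minima therefore tend to zero.

(b) The transition density $g(u_2-u_1-u_0)$ is bounded away from zero and preserves the uniform law of $(U_0,U_1)$. The chain is thus regular and ergodic, and $I_\infty=\int g\log g$. For $k\ge1$, the variable $U_k$ equals, modulo one, a positive integer multiple of $U_1$ plus a function of $U_0,\xi_2,\dots,\xi_k$. Since $U_1$ is uniform and independent of these variables, $U_k$ is independent of $U_0$.

Suppose that the fitted densities in the first $k-1$ trees converge uniformly to one; this is vacuous for $k=1$. The arguments of tree $k$ then approach $(U_{t-k},U_t)$, uniformly in $t$. Its criterion converges, uniformly on $\mathcal C_m$, to $\iint\log c$. By Jensen's inequality, the unique maximizer of this limit is $c\equiv1$. By compactness and induction, every fitted density converges uniformly to one, and $\risk(\tilde Q_{m,T})\to I_\infty$. \qed

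\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. \emph{Insurance Math. Econom.} 44.
\item Arnold, B. C. and Press, S. J. (1989). Compatible conditional distributions. \emph{J. Amer. Statist. Assoc.} 84.
\item Beare, B. K. and Seo, J. (2015). Vine copula specifications for stationary multivariate Markov chains. \emph{J. Time Series Anal.} 36.
\item Bedford, T. and Cooke, R. M. (2002). Vines: a new graphical model for dependent random variables. \emph{Ann. Statist.} 30.
\item Bedford, T., Daneshkhah, A. and Wilson, K. J. (2016). Approximate uncertainty modeling in risk analysis with vine copulas. \emph{Risk Analysis} 36.
\item Bladt, M. and McNeil, A. J. (2022). Time series with infinite-order partial copula dependence. \emph{Dependence Modeling} 10.
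\item Brechmann, E. C. and Czado, C. (2015). COPAR: multivariate time series modeling using the copula autoregressive model. \emph{Appl. Stoch. Models Bus. Ind.} 31.
\item Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inform. Theory} 36.
\item Dias, A., Han, J. and McNeil, A. J. (2024). GARCH copulas, v-transforms and D-vines for stochastic volatility. arXiv:2408.07025.
\item Di{\ss}mann, J., Brechmann, E. C., Czado, C. and Kurowicka, D. (2013). Selecting and estimating regular vine copulae and application to financial returns. \emph{Comput. Statist. Data Anal.} 59.
\item Hob{\ae}k Haff, I. (2013). Parameter estimation for pair-copula constructions. \emph{Bernoulli} 19.
\item Hob{\ae}k Haff, I., Aas, K. and Frigessi, A. (2010). On the simplified pair-copula construction: simply useful or too simplistic? \emph{J. Multivariate Anal.} 101.
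\item Joe, H. (1996). Families of $m$-variate distributions with given margins and $m(m-1)/2$ bivariate dependence parameters. In \emph{Distributions with Fixed Marginals and Related Topics}. IMS.
\item Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114.
\item Loaiza-Maya, R., Smith, M. S. and Maneesoonthorn, W. (2018). Time series copulas for heteroskedastic data. \emph{J. Appl. Econometrics} 33.
\item Mroz, T., Fuchs, S. and Trutschnig, W. (2021). How simplifying and flexible is the simplifying assumption in pair-copula constructions: analytic answers in dimension three and a glimpse beyond. \emph{Electron. J. Stat.} 15.
\item Nagler, T. (2024). Simplified vine copula models: state of science and affairs. arXiv:2410.16806.
\item Nagler, T., Kr\"uger, D. and Min, A. (2022). Stationary vine copula models for multivariate time series. \emph{J. Econometrics} 227.
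\item Rissanen, J. (1984). Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory} 30.
\item Sancetta, A. and Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. \emph{Econometric Theory} 20.
\item Smith, M. S. (2015). Copula modelling of dependence in multivariate time series. \emph{Int. J. Forecasting} 31.
\item Spanhel, F. and Kurz, M. S. (2019). Simplified vine copula models: approximations based on the simplifying assumption. \emph{Electron. J. Stat.} 13.
\item St\"ober, J., Joe, H. and Czado, C. (2013). Simplified pair copula constructions: limitations and extensions. \emph{J. Multivariate Anal.} 119.
\item Zhao, Z., Shi, P. and Zhang, Z. (2022). Modeling multivariate time series with copula-linked univariate D-vines. \emph{J. Bus. Econom. Statist.} 40. arXiv:1805.03336.
\end{list}}

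\end{document}
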